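\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{How Large are Convex Reformulations of Lossy Energy Storage Optimization Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Al Taha and Bitar showed that operating a single lossy energy storage system is a convex problem in the state-of-charge whenever the cost is convex and nondecreasing in the charging power. We determine how many copies of the cost function a convex model needs to represent their reformulation for all such costs, when the rest of the model may not depend on the cost. Over $T$ periods, with round-trip efficiency $\rho<1$ and idling strictly feasible, the minimum is exactly a combinatorial covering number. For fixed $\rho$, it equals $(1+(1-\rho)\rho^{\rho/(1-\rho)})^T$ up to a polynomial factor. The exponent is the Shannon capacity of the Z-channel with crossover probability $\rho$. We also show that if monotonicity is weakened to convexity of the reformulated objective, then a cost with a polynomial-size linear formulation can require $2^{T^{\Omega(1)}}$ linear inequalities after reformulation, even in a model tailored to that cost.
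\end{abstract}

\section{Introduction}

Energy storage is increasingly scheduled against costs that couple many time periods, such as demand charges, risk measures, or the optimal value of a downstream dispatch problem. These costs are usually convex in the power drawn by the device. Conversion losses, however, can make the set of feasible power profiles nonconvex.

One response is to allow simultaneous charging and discharging, and to identify conditions under which this relaxation is exact \cite{li,prat,liu}. Another is to tighten the relaxation with linear or conic inequalities \cite{morales1,morales2}. The first approach restricts the cost or the data, and the second can leave a gap.

A different approach is to change variables. Generalizing a result of Hashmi \textit{et al.} \cite{hashmi} on arbitrage, Al Taha and Bitar \cite{AB} proved that the feasible state-of-charge profiles form a polytope. They also proved that a convex cost stays convex in these variables if it is nondecreasing in each power variable on $[0,\infty)$. They note that this extends the classical composition rule for convex functions, which asks for monotonicity on the whole line \cite[Sec.~3.2.4]{BV}.

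The classical rule supplies a model as well as a proof of convexity. If $c$ is nondecreasing, then
\begin{equation}\label{eq:classical}
c(g(w))=\min\{c(y)\mid y\succeq g(w)\},
\end{equation}
so one copy of $c$ represents the composition. Disciplined convex programming uses such identities to turn expressions into cone programs \cite{GBY,LYBV}. No counterpart of \eqref{eq:classical} is given in \cite{AB}. The only general substitute we know of is a disjunctive formulation over all sign patterns \cite{balas}, with $2^T$ copies of the perspective of $c$. This leaves open whether the theorem of \cite{AB} can be strengthened to a compact modeling rule.

\subsection{Main contributions}

We show that it cannot, and we find the best possible rule. Our results concern any lossy system for which idling is strictly feasible. We consider convex models that access the cost only through $N$ epigraph constraints, or \emph{calls}. The remaining constraints may be arbitrary in number and form, but may not depend on the cost.

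We first give an analogue of \eqref{eq:classical} for all costs covered by \cite{AB}, with one call for each member of a suitable family of sets (Thm.~\ref{thm:formula}). We then prove that no exact model has fewer calls than the smallest such family has members (Thm.~\ref{thm:optimal}). For a fixed round-trip efficiency $\rho$, this number lies between $\Gamma^T$ and $O(T^4\Gamma^T)$, where
\begin{equation}\label{eq:Gamma}
\Gamma:=1+(1-\rho)\rho^{\rho/(1-\rho)}
\end{equation}
(Thm.~\ref{thm:count}). At $80\%$ efficiency, a day of five-minute periods requires more than $7\times10^9$ calls. The number remains exponential if calls to the perspective are allowed, or if the model may err, on Lipschitz costs, by a small constant fraction of the full-power conversion loss (Thm.~\ref{thm:robust}).

Finally, the monotonicity condition is shown in \cite{AB} to be unnecessary for convexity, which invites weakening it. For the largest possible class, consisting of all convex costs whose reformulation is convex, we rule out polynomial-size linear models even when they depend on the cost (Thm.~\ref{thm:lp}).

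\subsubsection*{Organization}
Section~\ref{sec:form} defines the storage problem and the class of models. Sections~\ref{sec:indep} and~\ref{sec:dep} treat cost-independent and cost-dependent models, respectively. Closing remarks appear in Section~\ref{sec:concl}.

\subsubsection*{Notation}
Following \cite{AB}, we write $x^+:=\max\{0,x\}$ and $x^-:=\min\{0,x\}$. These operations, the order $\succeq$, and the product $\odot$ act element-wise. For an index set $Z$, we write $Z^c$ for its complement, $\one_Z$ for its indicator vector, and $x(Z):=\sum_{t\in Z}x_t$. The all-ones vector is $\one$. All distances and Lipschitz constants refer to the $\ell_1$ norm.

\section{Problem Formulation}\label{sec:form}

We use the storage model of \cite{AB}. In period $t\in\Tc:=\{0,\dots,T-1\}$, the charging power $u_t$ changes the state-of-charge according to
\[
x_{t+1}=\lambda x_t+\Delta\big(\eta^c u_t^+ +u_t^-/\eta^d\big),
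\]
where $x_0$ is given, $\Delta>0$, and $\lambda,\eta^c,\eta^d\in(0,1]$. Write $x=\phi(u)$ for the resulting energy profile. Given a cost $c:\R^T\to\R$, the problem is to
\begin{equation}\label{eq:opt}
\begin{aligned}
\text{minimize}\quad&c(u)\\
\text{subject to}\quad&\underline{x}\preceq\phi(u)\preceq\overline{x},\quad-\underline{u}\preceq u\preceq\overline{u},
\end{aligned}
\end{equation}
where all four limits are nonnegative. Let $\Cc$ be the class of convex costs that are nondecreasing in each coordinate on $[0,\infty)$, for all values of the other coordinates. By \cite[Thms.~1--3]{AB}, the map $\phi$ is invertible, the set $\X$ of feasible energy profiles is a polytope, and $c\circ\phi^{-1}$ is convex for all $c\in\Cc$.

Let $\rho:=\eta^c\eta^d$ be the round-trip efficiency and $\beta:=1-\rho$ the round-trip loss. We work in the coordinates $w_t:=\eta^d(x_{t+1}-\lambda x_t)/\Delta$, which are an invertible affine function of $x$. The maps $\phi$ and $\phi^{-1}$ then become
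\[
w=f(u):=\rho u^+ +u^-,\qquad u=g(w):=w^+/\rho+w^-.
\]
Thus \eqref{eq:opt} amounts to minimizing $c\circ g$ over the polytope $\W$ that corresponds to $\X$. We make the following assumption throughout.

\begin{ass}\label{ass}\rm
The system is lossy ($\rho<1$), and $u=0$ satisfies every constraint in \eqref{eq:opt} strictly.
\end{ass}

This holds, for example, for any lossy system with positive power limits, energy range $[0,\overline{e}]$, and $0<x_0<\overline{e}$. It implies that $\W$ contains a neighborhood of the origin.

\begin{defn}\rm
A \emph{template with $N$ calls} is a convex set $\Q$ of tuples $q=(w,r,(y^j,r^j)_{j=1}^N)$, where $w,y^j\in\R^T$ and $r,r^j\in\R$. Its value for a cost $c$ is
\begin{align*}
V_c(w):=\inf\big\{r\ \big|\ &(w,r,(y^j,r^j)_{j=1}^N)\in\Q,\\
&c(y^j)\le r^j,\ \ j=1,\dots,N\big\}.
\end{align*}
It is \emph{exact} if $V_c(w)=c(g(w))$ for all $c\in\Cc$ and $w\in\W$.
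\end{defn}

The set $\Q$ may depend on all storage parameters. Auxiliary variables are free of charge, since projection preserves convexity. Templates also cover models written in other variables. Suppose that a convex program accesses $c$ only through $N$ calls, is jointly convex in its variables and the energy limits, and returns the optimal value of \eqref{eq:opt} for all energy limits and all $c\in\Cc$. Setting $\underline{x}=\overline{x}=x$ turns it into an exact template with $N$ calls.

The class $\Cc$ is invariant under positive scaling of the argument, and $g$ is positively homogeneous. Scaling $w$ and every $y^j$ by $\theta>0$ therefore turns an exact template for $\W$ into one for $\theta\W$. When bounding $N$ from below, we may thus assume that $\W$ contains any prescribed bounded set.

\section{Cost-Independent Reformulations}\label{sec:indep}

In this section, we construct exact templates and prove that the construction is optimal. Both results rest on the following object.

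\begin{defn}\rm
A family $\Fc$ of subsets of $\Tc$ is a \emph{$\beta$-cover} if, for every $\omega\in\R^T_+$, some $Z\in\Fc$ satisfies
\begin{equation}\label{eq:cover}
Z\subseteq\supp\omega\quad\text{and}\quad\omega(Z)\ge\beta\,\omega(\Tc).
\end{equation}
We denote the smallest size of a $\beta$-cover by $\kappa_T$.
\end{defn}

For an example, split $\Tc$ into at most $1/\beta$ blocks and take all subsets of each block. The intersection of $\supp\omega$ with the heaviest block satisfies \eqref{eq:cover}. For $T=24$ and $\rho\ge7/8$, eight blocks of three periods give a $\beta$-cover with $57$ members.

\begin{thm}\label{thm:formula}\rm
If $\Fc$ is a $\beta$-cover and $c\in\Cc$, then
\begin{equation}\label{eq:formula}
c(g(w))=\min_{p\succeq w^+/\rho}\ \max_{Z\in\Fc}\ c\big(w+\beta p-\one_Z\odot p\big)
\end{equation}
for all $w\in\R^T$. In particular, there is an exact polyhedral template with $|\Fc|$ calls.
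\end{thm}

\begin{proof}
Let $u:=g(w)$, so that $u^+=w^+/\rho$ and $u=w+\beta u^+$. For $p=u^+$, each argument of $c$ on the right of \eqref{eq:formula} is obtained from $u$ by setting some positive entries to zero. Since $c\in\Cc$, the maximum is then at most $c(u)$.

Conversely, fix $p\succeq u^+$ and a subgradient $a$ of $c$ at $u$. If $a_t<0$, then $u_t\le0$, because otherwise setting $u_t$ to zero would increase the cost. Hence $(a^-)^\top u^+=0$. Choose $Z\in\Fc$ satisfying \eqref{eq:cover} for $\omega:=-a^-\odot p$, and let $y$ be the corresponding argument of $c$. We have $y-u=\beta(p-u^+)-\one_Z\odot p$, and $a$ is negative on $Z$. Therefore
\[
a^\top(y-u)=\beta(a^+)^\top(p-u^+)+\omega(Z)-\beta\omega(\Tc)\ge0,
\]
which gives $c(y)\ge c(u)$.
\end{proof}

To prove the converse, we extract a cover from an arbitrary template. The next lemma averages two points of $\Q$ that are nearly optimal for two different costs, and tests the average against a third cost. Midpoint arguments are also used to bound mixed-integer formulations \cite{LVZ}.

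\begin{lem}\label{lem:mid}\rm
Let $M\ge1$ and $\epsilon>0$. Suppose that a template with $N$ calls satisfies $|V_c(w)-c(g(w))|<\epsilon$ for all $w\in[-1,\rho]^T$ and all $(M+1)$-Lipschitz $c\in\Cc$. Then there are $s^1,\dots,s^N\in[0,1]^T$ such that, for every $\omega\in[0,1]^T$ with support $S$, some $j$ satisfies
\begin{equation}\label{eq:key}
\omega^\top s^j-Ms^j(S^c)\ge\beta\,\omega(S)-4\epsilon.
\end{equation}
\end{lem}

\begin{proof}
The cost $c_0(u):=(M+1)\dist(u,[0,1]^T)$ belongs to $\Cc$ and vanishes at $g(\rho\one)=\one$. Hence there is $q\in\Q$ with $w=\rho\one$, $r<\epsilon$, and $c_0(y^j)\le r^j$ for all $j$. Define $s^j$ by letting $\one-s^j$ be the point of $[0,1]^T$ nearest to $y^j$.

Suppose that, for some $\omega$, inequality \eqref{eq:key} fails for every $j$. Then the $M$-Lipschitz affine function
\[
L(u):=\sum_{t\in S}\omega_t(\rho-u_t)+M\sum_{t\in S^c}(u_t-1)+4\epsilon
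\]
is negative at every point $\one-s^j$. Since $\omega^\top(y^j-\one)^+\le\dist(y^j,[0,1]^T)$, it follows that
\begin{equation}\label{eq:bob}
L(y^j)+\omega^\top(y^j-\one)^+\le c_0(y^j)\le r^j.
\end{equation}
Consider the costs
\[
c_1(u):=L(u)+\omega^\top(u+\one)^+,\quad c_2(u):=L(u)+\omega^\top u^+.
\]
Both are convex and $M$-Lipschitz. Their slope in each coordinate on $(0,\infty)$ is $0$ or $M$, so both belong to $\Cc$.

Let $\hat w:=\rho\one_{S^c}-\one_S$. Since $c_1(g(\hat w))=(1+\rho)\omega(S)+4\epsilon$, there is $\hat q\in\Q$ with first component $\hat w$ such that
\[
\hat r<(1+\rho)\omega(S)+5\epsilon,\qquad c_1(\hat y^j)\le\hat r^j\ \text{ for all }j.
\]
Let $\bar q:=(q+\hat q)/2\in\Q$. The inequality $(y+\hat y)^+\preceq(y-\one)^+ +(\hat y+\one)^+$ and \eqref{eq:bob} give
\[
2c_2(\bar y^j)\le L(y^j)+\omega^\top(y^j-\one)^+ +c_1(\hat y^j)\le2\bar r^j.
\]
Thus $\bar q$ satisfies every call for $c_2$, and
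\[
V_{c_2}(\bar w)\le\bar r<\tfrac12(1+\rho)\omega(S)+3\epsilon.
\]
However, $g(\bar w)=\one_{S^c}-(\beta/2)\one_S$, so that
\[
c_2(g(\bar w))=\tfrac12(1+\rho)\omega(S)+4\epsilon.
\]
The error at $\bar w$ exceeds $\epsilon$, a contradiction.
\end{proof}

\begin{thm}\label{thm:optimal}\rm
Under Assumption~\ref{ass}, the minimum number of calls in an exact template is $\kappa_T$.
\end{thm}

\begin{proof}
By Thm.~\ref{thm:formula}, $\kappa_T$ calls suffice. Take any exact template with $N$ calls, rescaled so that $[-1,\rho]^T\subseteq\W$. Apply Lemma~\ref{lem:mid} with $M=n$ and $\epsilon=1/n$ for $n=1,2,\dots$. Pass to a subsequence along which each $s^j$ converges to some $\bar s^j\in[0,1]^T$.

Fix $\omega\in[0,1]^T$ with support $S$. Some index $j$ satisfies \eqref{eq:key} infinitely often along this subsequence. Whenever it does, $s^j(S^c)\le(T+4)/n$ and $\omega^\top s^j\ge\beta\omega(S)-4/n$. In the limit, $Z_j:=\supp\bar s^j$ is contained in $S$ and satisfies $\omega(Z_j)\ge\omega^\top\bar s^j\ge\beta\omega(S)$. Condition \eqref{eq:cover} is invariant under scaling of $\omega$, so $\{Z_1,\dots,Z_N\}$ is a $\beta$-cover.
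\end{proof}

Every $\beta$-cover contains the empty set and all singletons, and these suffice when $\beta\le1/T$. In that regime the answer is exactly $T+1$. In particular, a one-call rule such as \eqref{eq:classical} is impossible even for a single period.

We next determine the growth of $\kappa_T$. The number $\log_2\Gamma$ is the capacity of the Z-channel, which always transmits $0$ correctly and turns $1$ into $0$ with probability $\rho$ \cite{golomb}. Sending $\one_S$ through this channel produces a random subset of $S$ that retains, on average, a fraction $\beta$ of any weight on $S$. A cover has to achieve the same effect with few possible outputs. The proof below adapts standard counting and sampling arguments for Tur\'an systems \cite{sidorenko} and channel simulation \cite{BSST}.

\begin{thm}\label{thm:count}\rm
Let $\Gamma$ be given by \eqref{eq:Gamma}. For every $\rho\in(0,1)$, there is a constant $C_\rho$ such that, for all $T\ge1$,
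\[
\Gamma^T\le\kappa_T\le C_\rho T^4\,\Gamma^T.
\]
\end{thm}

\begin{proof}
Set $\gamma:=\rho^{\rho/\beta}$ and $\pi:=\gamma/\Gamma\in(0,1)$. Since $\Gamma=1+\beta\gamma$, we have $\pi/\gamma=1-\pi\beta=1/\Gamma$.

For the lower bound, let $S$ contain each period independently with probability $\pi$. A fixed set $Z$ of size $z$ satisfies \eqref{eq:cover} for $\omega=\one_S$ only if $Z\subseteq S$ and $|S\setminus Z|\le z\rho/\beta$. These events are independent, and the second says that $\rho^{|S\setminus Z|}\ge\gamma^z$. By Markov's inequality, they occur together with probability at most
\[
\pi^z\gamma^{-z}(1-\pi\beta)^{T-z}=\Gamma^{-T}.
\]
A cover must serve every $S$, so it has at least $\Gamma^T$ members.

For the upper bound, draw $N$ independent random sets, each containing each period independently with probability $\pi\beta$. Fix a set $S$ of size $k\ge1$, and let $z:=\min\{k,\lceil\beta k\rceil+1\}$. Then $\rho\le z-\beta k\le2$. Call a sample \emph{good} if it is a $z$-element subset of $S$. This has probability
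\[
\mu=\binom kz(\beta\gamma)^z\Gamma^{-T}
=\bigg[\binom kz\beta^z\rho^{k-z}\bigg]\rho^{(z-\beta k)/\beta}\,\Gamma^{-T}.
\]
The bracket is a binomial probability at a point within distance $2$ of the mean. Stirling's formula gives $\mu\ge C'_\rho T^{-1/2}\Gamma^{-T}$ for some $C'_\rho>0$.

For $t\in S$ and a sample $Z$, let $Y_t:=(\one_Z)_t-\beta$ if $Z$ is good, and $Y_t:=0$ otherwise. Then $|Y_t|\le1$, $\E Y_t^2\le\mu$, and $\E Y_t=\mu(z/k-\beta)\ge\mu\rho/T$. With $\theta:=\rho/(2T)$,
\[
\E e^{-\theta Y_t}\le1-\theta\E Y_t+\theta^2\E Y_t^2\le e^{-\mu\rho^2/(4T^2)}.
\]
The sum of $Y_t$ over the samples is therefore nonpositive with probability at most $e^{-N\mu\rho^2/(4T^2)}$. There are at most $T2^T$ pairs $(S,t)$. Hence, for some $N$ of order $T^{7/2}\Gamma^T$, there is an outcome in which all these sums are positive.

In this outcome, take any $\omega\succeq0$ with support $S\ne\emptyset$. Weighting the sums by $\omega_t$ and adding them shows that some good sample has $\omega(Z)>\beta\omega(S)$. The samples and the empty set thus form a $\beta$-cover.
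\end{proof}

Two extensions of templates are natural. One is to tolerate an error. The other is to allow \emph{perspective calls}, as in disjunctive programming. In that case, $\Q$ is a convex set of tuples $(w,r,(y^j,\tau^j,r^j)_{j=1}^N)$ with $\tau^j\ge0$, and the calls read $\tilde c(y^j,\tau^j)\le r^j$. Here $\tilde c(y,\tau):=\tau c(y/\tau)$, extended to $\tau=0$ by taking the limit. Exactness is defined as before.

\begin{thm}\label{thm:robust}\rm
Let Assumption~\ref{ass} hold.

(a) If a template with ordinary calls satisfies $|V_c(w)-c(g(w))|<\beta T/16$ for all $2$-Lipschitz $c\in\Cc$ and all $w$ with $g(w)\in[-1,1]^T$, then $N\ge e^{\beta^2T/32}$.

(b) An exact template with perspective calls has $N\ge2^{\beta T/6-3}$.
\end{thm}

For comparison with (a), ignoring the losses and using $c(w)$ takes one call and has error at most $2\beta T$. Subexponentially many calls improve this guarantee by at most a constant factor.

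\begin{proof}
(a) Apply Lemma~\ref{lem:mid} with $M=1$, $\epsilon=\beta T/16$, and $\omega=\one_S$ for a uniformly random set $S$. Some $j$ must satisfy
\[
s^j(S)-s^j(S^c)-\beta|S|\ge-\beta T/4.
\]
For fixed $j$, the left side has mean $-\beta T/2$. It is a sum of $T$ independent terms, each ranging over an interval of length at most $2$. By Hoeffding's inequality, the event has probability at most $e^{-\beta^2T/32}$. A union bound proves (a).

(b) Let $m:=\lfloor T/3\rfloor$. It suffices to show $N\ge2^{\beta m/2-2}$. As $N\ge1$, we may assume $\beta m>4$. By using costs that ignore the leftover periods, we may also assume $T=3m$. Set $M:=2m^2$ and rescale so that $[-M,M]^T\subseteq\W$. Below, $R$ and $S$ range over the $2m$-element subsets of $\Tc$.

Let $\mathbb B_R$ be the box defined by $u_t\in[0,1]$ on $R$ and $u_t=-M$ on $R^c$. The cost $M\dist(\cdot,\mathbb B_R)$ belongs to $\Cc$, and its perspective is $M\dist(y,\tau\mathbb B_R)$. Exactness yields $q_R\in\Q$ with $w=\rho\one_R-M\one_{R^c}$ and $r<1/2$, together with points $z^j\in\mathbb B_R$ such that
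\begin{equation}\label{eq:near}
M\|y^j-\tau^jz^j\|_1\le r^j\quad\text{for all }j.
\end{equation}
Write $z^j_t=1-s^j_t$ for $t\in R$. The vector $s^j\in[0,1]^R$ depends only on $R$ and $j$.

Now fix $S$, let $b:=\rho m-2Mm+1$, and define, for $v\in[0,1]^S$,
\begin{align*}
L_v(u)&:=-\textstyle\sum_{t\in S}(1-v_t)u_t+Mu(S^c)+b,\\
\ell(w)&:=-w(S)+(M/\rho)\,w(S^c)+b.
\end{align*}
The cost $c_S:=\max_{v\in\{0,1\}^S}L_v$ belongs to $\Cc$ and satisfies $c_S\circ g\ge\ell$. Each point in the convex hull of the $q_R$ therefore either violates a call for $c_S$ or has $r\ge\ell(w)$. So at each such point, one of the finitely many affine functions $r-\ell(w)+1/2$ and $\tilde L_v(y^j,\tau^j)-r^j$, with $v\in\{0,1\}^S$, is positive. By the minimax theorem, one convex combination of them is positive on the whole hull. Grouping its terms by $j$ gives
\[
\alpha_0\big(r-\ell(w)+\tfrac12\big)+\sum_{j=1}^N\alpha_j\big(\tilde L_{v^j}(y^j,\tau^j)-r^j\big)>0
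\]
at every $q_R$. Here the weights are nonnegative, and $v^j\in[0,1]^S$ depends only on $S$ and $j$.

Suppose that $R\cup S=\Tc$. Then $I:=R\cap S$, $R^c$, and $S^c$ partition $\Tc$ into sets of size $m$. At $q_R$ we have $\ell(w)=1$, so the first term above is nonpositive. Hence $\tilde L_{v^j}(y^j,\tau^j)>r^j$ for some $j$. Since $L_{v^j}$ is $M$-Lipschitz, \eqref{eq:near} implies $\tau^jL_{v^j}(z^j)>0$. Expanding $L_{v^j}(z^j)>0$ and using $(1-v)(1-s)\ge1-v-s$ on $I$, we obtain
\[
\big[s^j(I)-Ms^j(S^c)\big]+\big[v^j(I)-Mv^j(R^c)\big]>\beta m-1.
\]
One bracket exceeds $(\beta m-1)/2$. If the first does, then $s^j(S^c)<1/(2m)$. The set $Z:=\{t\in R\mid s^j_t\ge1/(2m)\}$ is then contained in $I$, and $|Z|\ge s^j(I)-1/2>\beta m/2-1$.

Choose $(R,S)$ uniformly among pairs with $R\cup S=\Tc$. Given $R$ and $j$, the set $Z$ is fixed, while $I$ is a uniform $m$-element subset of $R$. Thus $Z\subseteq I$ has probability at most $2^{-|Z|}$. For each $j$, the first bracket therefore exceeds $(\beta m-1)/2$ with probability at most $2^{1-\beta m/2}$. Conditioning on $S$ gives the same bound for the second. Hence $1\le2N\cdot2^{1-\beta m/2}$.
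\end{proof}

\section{Cost-Dependent Reformulations}\label{sec:dep}

We now let the model depend on the cost, and we replace $\Cc$ by the class of all convex costs for which $c\circ\phi^{-1}$ is convex. A \emph{linear formulation of size $N$} of a function on a set is a polyhedron, described by $N$ inequalities and any number of equations, that projects onto the epigraph of the function over that set.

Black \textit{et al.} \cite{BHKL} showed that a difference of two small linear programs can be exponentially more expressive than one, answering a question in \cite{HL}; see also \cite{virtual}. For storage, the subtracted function has to be a multiple of $\one^\top w^+$, so we give a direct construction. Its ingredients are known: list decoding \cite{GS}, the encoding of circuits by linear inequalities \cite{valiant}, the hyperplane separation bound \cite{rothvoss}, and bounded independence, which is used to bound formulation size in \cite{bounded}.

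We rely on two published results. First, given $m$ distinct points of $\mathbb F^2$ for a finite field $\mathbb F$, all polynomials of degree at most $k$ passing through more than $\sqrt{km}$ of them can be listed in time polynomial in $m$ and $|\mathbb F|$ \cite{GS}. Second, if a polytope is a projection of a polyhedron with $N$ inequalities, then any matrix of slacks of valid inequalities at points of the polytope is a sum of at most $N+1$ nonnegative rank-one matrices \cite{yannakakis}.

\begin{thm}\label{thm:lp}\rm
For all sufficiently large $T$ and every system satisfying Assumption~\ref{ass}, there is a convex cost $c$, not required to lie in $\Cc$, such that:
\begin{enumerate}
\item $c$ has a linear formulation of size $T^{O(1)}$ on $\R^T$;
\item $c\circ\phi^{-1}$ is convex on $\R^T$;
\item every linear formulation of $c\circ\phi^{-1}$ on $\X$ has size $2^{\Omega(T^{1/20})}$.
\end{enumerate}
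\end{thm}

\begin{proof}
By Bertrand's postulate, and by ignoring leftover periods, we may take $T=n^2(n^2+3)$ for a large prime $n$. Let $k$ be the largest even integer not exceeding $n^{1/5}$, and set
\[
h:=\frac{n}{120k},\quad\delta:=\frac{h}{32n(n^2+1)},\quad\theta_i:=\frac h{8n}+4i\delta.
\]
Note that $\theta_{n^2+1}=h/(4n)$. Index the coordinates of $\R^{n^2}$ by points $e\in\mathbb F_n^2$. A \emph{codeword} is the indicator vector $\sigma$ of the graph of a polynomial of degree less than $k$. Define
\[
H(z):=\max\big\{h,\ \max\nolimits_{\text{codewords }\sigma}\sigma^\top z\big\}.
\]
Split $w=(z,z^0,\dots,z^{n^2+1})$ into blocks of length $n^2$. Let $\mathbb P$ be the polytope given by $0\preceq z\preceq\one$, $\one^\top z=n$, and $z^i=z-\theta_i\one$ for all $i$. With $d(w):=\dist(w,\mathbb P)$, define the convex function
\[
F(w):=\max\{H(z),\ (1+n/\delta)\,d(w)\}.
\]

\emph{Step 1: A small convex function $G$ with $G(w,w^+)=F(w)$.}
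For large $n$ we have $h^3>32kn^2$. By the list-decoding result, there is a circuit with $D=n^{O(1)}$ AND and NOT gates that maps every $\xi\in\{0,1\}^{n^2}$ to codewords $\sigma^1,\dots,\sigma^J$, where $J=n^{O(1)}$, with the following property. If $\one^\top\xi\le8n^2/h$, then the list contains every codeword with $\sigma^\top\xi\ge h/2$. Unused places in the list are filled with a fixed codeword.

Give each input and gate a variable in $[0,1]$. Impose $a=1-a'$ at a NOT gate with input $a'$, and $a'+a''-1\le a\le\min\{a',a''\}$ at an AND gate with inputs $a',a''$. Split $p\in\R^T$ into blocks in the same way as $w$, and set $K:=2^Dn/\delta$. For $0\le i\le n^2$ and $j\le J$, let $G_{ij}(w,p)$ be the maximum over the relaxed circuit of
\[
(\sigma^j)^\top z-K\big[\xi^\top(p^{i+1}-z^{i+1})+(\one-\xi)^\top p^i\big].
\]
Let $G(w,p)$ be the maximum of $h$, $(1+n/\delta)d(w)$, and all $G_{ij}(w,p)$. This function is finite, convex, and piecewise affine. By linear programming duality, it has a linear formulation of polynomial size.

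Take $p=w^+$. The bracket becomes the nonnegative penalty
\[
\xi^\top(-z^{i+1})^+ +(\one-\xi)^\top(z^i)^+.
\]
Since $\|z\|_1\le n+d(w)$, both $H$ and $G_{ij}$ are at most $n+d(w)$. If $d(w)>\delta$, then $F$ and $G$ both equal $(1+n/\delta)d(w)$.

Suppose instead that $d(w)\le\delta$. Then $z^i_e-z^{i+1}_e\ge2\delta$ for all $i$ and $e$. For any point of the relaxed circuit, the penalty is therefore at least $2\delta\epsilon$, where $\epsilon:=\max_e\min\{\xi_e,1-\xi_e\}$. Each gate at most doubles the largest error, so all gate variables are within $2^D\epsilon$ of their Boolean values on the rounded input. The objective is thus at most $H(z)+2^D\epsilon\cdot2n-2K\delta\epsilon=H(z)$. This proves $G(w,w^+)\le F(w)$.

For the reverse inequality, each $e$ has at most one index $i$ with $z^i_e>0>z^{i+1}_e$. Hence one of the $n^2+1$ indices $i$ has no such $e$. For this $i$, let $\xi_e=1$ if $z^i_e>0$ and $\xi_e=0$ otherwise. The penalty vanishes. Let $\hat z$ be the first block of a point of $\mathbb P$ nearest to $w$. If $\xi_e=1$, then $\hat z_e\ge\theta_{i+1}-\delta\ge h/(8n)$, so $\one^\top\xi\le8n^2/h$. If $\xi_e=0$, then $\hat z_e\le\theta_i+\delta\le h/(4n)$. Every codeword with $\sigma^\top z>h$ consequently satisfies
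\[
\sigma^\top\xi\ge\sigma^\top\hat z-h/4\ge h-\delta-h/4\ge h/2
\]
and appears in the list. This proves $G(w,w^+)\ge F(w)$.

\emph{Step 2: The cost.}
Let $\Lambda$ be a Lipschitz constant of $G$, and define
\[
c(u):=\min_{p\succeq u^+}\big\{G(u-\beta p,\rho p)+\Lambda\one^\top p\big\}-\frac\Lambda\beta\one^\top u.
\]
This cost is convex and has a linear formulation of polynomial size. As $\beta+\rho=1$, the expression in braces is nondecreasing in $p$, so $p=u^+$ is optimal. Since $u-\beta u^+=f(u)$ and $\rho u^+=f(u)^+$, Step~1 gives
\[
c(g(w))=F(w)-(\Lambda/\beta)\one^\top w,
\]
which is convex. After rescaling the argument of $c$, we may assume $\mathbb P\subseteq\W$.

\emph{Step 3: The lower bound.}
Take a linear formulation of $c\circ g$ on $\W$ of size $N$. The set $\{w\in\W\mid z^i=z-\theta_i\one\text{ for all }i,\ \one^\top z=n\}$ is cut out by equations, and $2n^2$ more inequalities restrict it to $\mathbb P$, where $F=H$. Remove the linear term and bound the epigraph variable by $n$. Let $\sigma$ range over codewords and $\zeta$ over indicator vectors of graphs of all functions $\mathbb F_n\to\mathbb F_n$. The slack matrix
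\[
\Phi(\sigma,\zeta):=H(\zeta)-\sigma^\top\zeta\in[0,n]
\]
is then a sum of at most $N':=N+2n^2+2$ nonnegative rank-one matrices.

Choose $\sigma$ and $\zeta$ independently and uniformly. Set $X:=\sigma^\top\zeta$ and $U:=X-1+30k/n$. The variable $X$ is binomial with parameters $n$ and $1/n$, and $\E[X\mid\zeta]=1$. Hence $\E[\Phi\cdot(X-1)]=-(1-1/n)$. A union bound over the $n^k$ codewords gives $\E H(\zeta)\le h+n^{k+1}/\lceil h\rceil!\le h+1$. Therefore $\E\Phi\le h$ and
\begin{equation}\label{eq:neg}
\E[\Phi U]\le-1+1/n+30kh/n\le-1/2.
\end{equation}

We claim that $\E[U\one_{\mathcal A\times\mathcal B}]\ge-\exp(-k)$ for every set $\mathcal A$ of rows and $\mathcal B$ of columns. Since $U\ge-1$, we may assume that both sets have probability at least $\exp(-k)$. Let
\[
a:=n\E[\sigma\mid\mathcal A]-\one,\qquad b:=n\E[\zeta\mid\mathcal B]-\one.
\]
Both vectors sum to zero, so $\E[X\mid\mathcal A\times\mathcal B]=1+a^\top b/n^2$. Put $\psi(s):=s\min\{s,1\}$. For $s,s'\ge-1$, we have $-ss'\le\psi(s)+\psi(s')$. It thus suffices to show that $\nu:=\sum_e\psi(a_e)/n$ is at most $15k$, and likewise for $b$, since then $\E[U\mid\mathcal A\times\mathcal B]\ge0$.

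Let $\chi:=\min\{a,\one\}$ and $Y:=\chi^\top(\sigma-\one/n)$, so that $\E[Y\mid\mathcal A]=\nu$. Grouping the points $e$ by their first coordinate writes $Y$ as a sum of $n$ centered, $k$-wise independent terms. These are bounded by $2$ in absolute value and have total variance at most $\|\chi\|_2^2/n\le\nu$. Assume $\nu\ge4k$, and let $\alpha:=\sqrt{k/\nu}\le1/2$. A sum $Y'$ of fully independent copies of these terms has the same $k$th moment and satisfies $\E\exp(\pm\alpha Y')\le\exp(\alpha^2\nu)=\exp(k)$. Using $|y|^k\le(k/\alpha)^k\exp(\alpha|y|-k)$, we get $\E Y^k\le2(k\nu)^{k/2}$. As $k$ is even, Jensen's inequality yields
\[
\nu^k\le\E[Y^k\mid\mathcal A]\le2\exp(k)(k\nu)^{k/2}.
\]
Hence $\nu\le2\exp(2)k<15k$. The same argument applies to $b$, which proves the claim.

Each rank-one summand of $\Phi$ has entries in $[0,n]$, so it is $n$ times a convex combination of matrices $\one_{\mathcal A\times\mathcal B}$. The claim gives $\E[\Phi U]\ge-N'n\exp(-k)$. By \eqref{eq:neg}, $N'\ge\exp(k)/(2n)$. The result follows because $k=\Theta(T^{1/20})$.
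\end{proof}

\subsection{Discussion}

Since $1+\beta/e\le\Gamma\le1+\beta$, the exponential growth of a cost-independent model is governed by $\beta T$, the product of the round-trip loss and the horizon. Perspective calls can change its rate by at most an absolute constant factor. We have not determined the exact rate in that case.

The lower bounds of Section~\ref{sec:indep} concern rules that must work for every cost in $\Cc$. They do not say that a particular cost is hard to model or to minimize. Indeed, the costs used in their proofs are separable. When $c$ is given as a sum or maximum of members of $\Cc$ that each involve few periods, Thm.~\ref{thm:formula} can be applied term by term. For a term $c_t$ involving one period, it reads
\[
c_t(g(w_t))=\min_{p\ge w_t^+/\rho}\max\{c_t(w_t+\beta p),\,c_t(w_t-\rho p)\}.
\]
This gives models of linear size for the peak shaving, load balancing, and regulation examples in \cite[Table~I]{AB}, under the sign assumptions stated there.

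Thm.~\ref{thm:lp} does concern a particular cost. Its construction uses exponentially large coefficients and a large negative linear term, and it does not establish the same bound within $\Cc$. It remains open whether every cost in $\Cc$ with a small linear formulation keeps one after the change of variables.

\section{Conclusion}\label{sec:concl}

For lossy storage with strictly feasible idling, we have identified the smallest cost-independent convex model, measured in calls to the cost, that realizes the convexity theorem of \cite{AB}. Its size grows exponentially, at a rate equal to the capacity of a Z-channel. We have also shown that no extension of that theorem to all convex costs with a convex reformulation can preserve polynomial-size linear formulations.

\begin{thebibliography}{99}
\bibitem{li} Z. Li, Q. Guo, H. Sun, and J. Wang, ``Sufficient conditions for exact relaxation of complementarity constraints for storage-concerned economic dispatch,'' \emph{IEEE Trans. Power Syst.}, vol.~31, 2016.
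\bibitem{prat} E. Prat, R. M. Lusby, and P. Pinson, ``Sufficient a priori conditions for the linear relaxation of the energy storage scheduling problem,'' arXiv:2508.12999, 2025.
\bibitem{liu} S. Liu, Z. Li, and Y. Guo, ``A necessary and sufficient condition for exact relaxation of energy storage power dispatch,'' arXiv:2607.21902, 2026.
\bibitem{morales1} J. M. Morales, ``The polyhedral structure of energy storage operations: Convex hull and valid inequalities,'' arXiv:2506.21470, 2025.
\bibitem{morales2} J. M. Morales, ``Second-order cone valid inequalities for set-point tracking with energy storage,'' arXiv:2611.21526, 2026.
\bibitem{hashmi} M. U. Hashmi \emph{et al.}, ``Optimal storage arbitrage under net metering using linear programming,'' in \emph{Proc. IEEE SmartGridComm}, 2019.
\bibitem{AB} F. Al Taha and E. Bitar, ``When are lossy energy storage optimization models convex?'' arXiv:2403.14010, 2024.
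\bibitem{BV} S. Boyd and L. Vandenberghe, \emph{Convex Optimization}. Cambridge Univ. Press, 2004.
\bibitem{GBY} M. Grant, S. Boyd, and Y. Ye, ``Disciplined convex programming,'' in \emph{Global Optimization: From Theory to Implementation}. Springer, 2006.
\bibitem{LYBV} M. Lubin, E. Yamangil, R. Bent, and J. P. Vielma, ``Extended formulations in mixed-integer convex programming,'' arXiv:1511.06710, 2015.
\bibitem{balas} E. Balas, ``Disjunctive programming: Properties of the convex hull of feasible points,'' \emph{Discrete Appl. Math.}, vol.~89, 1998.
\bibitem{LVZ} M. Lubin, J. P. Vielma, and I. Zadik, ``Mixed-integer convex representability,'' \emph{Math. Oper. Res.}, vol.~47, 2022.
\bibitem{golomb} S. W. Golomb, ``The limiting behavior of the Z-channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, 1980.
\bibitem{sidorenko} A. Sidorenko, ``What we know and what we do not know about Tur\'an numbers,'' \emph{Graphs Combin.}, vol.~11, 1995.
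\bibitem{BSST} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{BHKL} A. E. Black, C. Hertrich, S. Kober, and G. Loho, ``Two linear programs are better than one,'' arXiv:2610.15909, 2026.
\bibitem{HL} C. Hertrich and G. Loho, ``Neural networks and (virtual) extended formulations,'' arXiv:2411.03006, 2024.
\bibitem{virtual} ``Virtual extended formulations from efficient optimization,'' arXiv:2612.21167, 2026.
\bibitem{GS} V. Guruswami and M. Sudan, ``Improved decoding of Reed--Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{valiant} L. G. Valiant, ``Reducibility by algebraic projections,'' \emph{Enseign. Math.}, vol.~28, 1982.
\bibitem{rothvoss} T. Rothvoss, ``The matching polytope has exponential extension complexity,'' \emph{J. ACM}, vol.~64, 2017.
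\bibitem{bounded} ``Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence,'' arXiv:2612.35578, 2026.
\bibitem{yannakakis} M. Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{J. Comput. Syst. Sci.}, vol.~43, 1991.
\end{thebibliography}

\end{document}
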